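# The Computational Price of Confounding with Unstructured Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outcome of a study is a text or an image, the analyst must learn which of its features the treatment changes. Wibisono and Wang (2026) call the feature with the largest average effect the *maximally contrasting feature* (MCF). They learn it by inverse propensity weighting, because the outcome regression needed for debiasing changes whenever the feature does. We show that this obstacle is a computational barrier, and we locate it. With an $s$-sparse logistic propensity score and $e^V$ candidate features, regret $\sqrt{V/n}+s/n$ is attainable up to logarithms, while weighting attains $\sqrt{(V+s)/n}$. We prove unconditionally that methods which alternate feature training with nuisance refitting need a nearly exhaustive search to improve on weighting. For $k$-sparse linear scores of a $d$-dimensional embedding, we show that the best polynomial-time rate is $\sqrt{k/n}+(s/n)\min\{k,\sqrt d,n/s\}^{1/2}$, under planted clique conjectures. When the treatment is also an embedding, consistent learning is possible once $n\gg s+d$, but its polynomial-time threshold is $n\approx d+s\sqrt d$.

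## 1 Introduction

With a scalar outcome, a moderately inaccurate propensity score does little harm. A second fit, which uses the outcome, cancels its first-order error. Much of modern causal estimation rests on this correction.

With an unstructured outcome, the scalar must first be found. Wibisono and Wang (2026) propose to search a class $\mathcal G$ of feature-scoring functions for the one with the largest average treatment effect. We borrow their example, in which a hospital asks how an AI drafting tool changes clinical notes. Use of the tool depends on a few of the many variables in the patient record, and the notes reflect that record too.

**The moving target.** Debiasing the effect on a score $g$ requires a fit of $g(Y)$ on the covariates, and this fit must be redone as $g$ is trained. Wibisono and Wang report that two nested schemes for doing so were unstable. They therefore train $g$ on an inverse-propensity-weighted (IPW) objective, and their efficiency result assumes that weighting is already efficient for each fixed score. This leaves a basic question. Can a tractable method learn the feature and keep the benefit of debiasing?

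**Three rates.** In general it cannot. The table gives the best regret for three kinds of learner, up to factors $n^{o(1)}$.

| Learner | Feature class | Regret |
|---|---|---|
| Unrestricted | $k$-sparse linear scores | $\sqrt{k/n}+s/n$ |
| Polynomial time | $k$-sparse linear scores | $\sqrt{k/n}+(s/n)\min\{k,\sqrt d,n/s\}^{1/2}$ |
| Polynomially many rounds of training and refitting | Worst class of size $e^V$, with $\log^3n\le V\le s$ | $\sqrt{s/n}$ |

For linear scores, each ingredient is easy. The propensity score can be fitted, any one effect can be debiased, and any weighted objective can be maximized, all in polynomial time. The difficulty arises only when search and adjustment are combined.

**Masked features.** The lower bounds share a mechanism. Suppose the tool makes notes more complete, but is used slightly more often in visits whose notes tend to be less complete. The two effects can cancel. The treatment data are then too weak to reveal which covariates are responsible. The completeness score would reveal them, but nothing points to that score until those covariates have been adjusted for.

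**Contributions.** There are three main results.

1. We prove an unconditional exponential lower bound on the number of training and refitting rounds needed to improve on IPW. It applies even when all effects can be estimated at the root-$n$ rate, up to logarithms.
2. We determine the polynomial-time rate for linear scores. The upper bound uses a new semidefinite debiasing program, and the lower bound is a reduction from planted clique.
3. For unstructured treatments and outcomes, we find the polynomial-time threshold for consistency. It lies polynomially above the statistical one.

### 1.1 Related work

Four lines of work are closest.

**Causal features of unstructured outcomes.** Egami et al. (2022) estimate effects on a codebook that is fixed before estimation. Wibisono and Wang (2026) make the feature part of the estimand, and they introduce both objectives studied here. Their asymptotic theory keeps the feature class fixed and takes exact optimization as given.

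**Debiasing a scalar outcome.** Wang and Shah (2024) obtain error $n^{-1/2}+s\log(p)/n$ under a sparse logistic propensity score with no outcome model. Gu et al. (2026) and Gu (2026) obtain squared-error remainders for general learners. Our estimator adopts the cross-sample moment matching of Wang and Shah, and our linear program is essentially their method applied to each coordinate. For a dense $d$-dimensional outcome, this gives the remainder $s\sqrt d/n$. We reduce it to $sd^{1/4}/n$, using the dual of the sparse eigenvalue relaxation of d'Aspremont et al. (2007). The statistical lower bound $s/n$ uses a standard mixture argument; compare Cai and Guo (2017).

**Learning with nuisance functions.** In policy learning and orthogonal statistical learning, one nuisance fit followed by one training step gives second-order nuisance error (Athey and Wager, 2021; Foster and Syrgkanis, 2023). Kallus, Mao and Uehara (2024) handle nuisances that depend on a finite-dimensional target by refitting at a preliminary estimate. We show that this strategy does not extend to feature search. Our access model resembles the optimization-oracle model of Hazan and Koren (2016).

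**Computational lower bounds.** Planted clique reductions are known for sparse PCA, submatrix detection and sparse canonical correlation (Berthet and Rigollet, 2013; Ma and Wu, 2015; Gao, Ma and Zhou, 2017). We use the Gaussianization, cloning and rotation devices developed there and by Brennan, Bresler and Huleihel (2018) and Brennan and Bresler (2020). The closest result is that of Xie and Huang (2026), who connect inference on a *given* linear functional of a sparse regression to sparse canonical correlation. In our binary-treatment problem no given contrast has a gap, and the barrier comes from choosing the contrast. Other barriers have been studied for interference (Bhattacharya and Sen, 2025) and for removing spurious correlations (Zhou et al., 2026).

### 1.2 Organization of the paper

Section 2 treats binary treatments, and Section 3 treats unstructured treatments. Section 4 discusses the scope of the results. All proofs are in the supplementary materials.

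## 2 Learning the MCF under confounding

### 2.1 Setup, feature classes, and regret

**Observed data.** We observe $n$ i.i.d. triples $(X_i,A_i,Y_i)$, with covariates $X\in\mathbb R^p$ and treatment coded as $A\in\{-1,1\}$. The contrast of a feature is
$$\theta(g)=\mathbb E[g\{Y(1)\}-g\{Y(-1)\}].$$
A learner returns $\hat g\in\mathcal G$. Its *regret* is $\max_{g\in\mathcal G}\theta(g)-\theta(\hat g)$, and its *risk* is its largest expected regret over the model.

Write $L=\log n$, let $\sigma$ be the logistic function, and fix a sufficiently large constant $C_0$. Call a random vector sub-Gaussian if all its unit projections have $\psi_2$-norm at most $C_0$.

**Assumption 1 (Identification).** $Y=Y(A)$, and $\{Y(-1),Y(1)\}$ is independent of $A$ given $X$.

**Assumption 2 (Sparse propensity score).** $\mathbb P(A=a\mid X)=\sigma(a\beta^\top X)$, where $\|\beta\|_0\le s$ and $|\beta^\top X|\le C_0$. The vector $X$ is sub-Gaussian, with $\|X\|_\infty\le L$ and $\mathbb EXX^\top\succeq I/C_0$.

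We assume no model for the regression of the outcome on the covariates.

**Two feature classes.** A *finite class* consists of $e^V$ scores with values in $[0,1]$, where $V\le n$.

The *linear class* consists of the scores $u^\top y$ with $u\in\mathbb S_k$, the set of unit vectors with at most $k$ nonzero entries. For this class, $Y(a)\in[-L,L]^d$ is a sub-Gaussian embedding. The contrast is $u^\top\tau$, where $\tau=\mathbb E\{Y(1)-Y(-1)\}$. Any weighted objective is maximized by keeping the $k$ entries of $\sum_iw_iY_i$ that are largest in magnitude, and normalizing.

**Conventions.** The sizes $s,k,d,p$ are fixed powers of $n$, rounded up. The exponent of $s$ lies in $(0,1)$, that of $k$ lies in $[0,1)$, and we take $d\ge k$ and $p\ge n^3$. The symbol $\lesssim$ hides constants and powers of $L$. Algorithms may be randomized. As is usual for such reductions, they may use real arithmetic and Gaussian samples.

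### 2.2 Debiasing all features together

We describe the estimator for the linear class. For a finite class, identify $Y$ with the vector of all its scores, so that $d=e^V$ and $k=1$. We use three folds and, at the cost of a constant, let each have size $n$. For a $p\times d$ matrix, define
$$\|M\|_{s,k}=\max_{v\in\mathbb S_{2s},\,u\in\mathbb S_k}v^\top Mu .$$

**Algorithm 1 (Learning the MCF with a joint correction).**

1. On fold 1, minimize $n^{-1}\sum_i\log(1+e^{-A_ib^\top X_i})+L^2n^{-1/2}\|b\|_1$ subject to $\max_i|b^\top X_i|\le C_0$. Keep the $s$ entries largest in magnitude to obtain $\hat\beta$.
2. Let $\hat\eta$ be $\hat\beta^\top X$ clipped to $[-C_0-1,C_0+1]$. Put $W=A(1+e^{-A\hat\eta})$ and $\xi=e^{-A\hat\eta}Y$. Let $\hat\Gamma$ be the average of $X\xi^\top$ over fold 2.
3. Let $\mathbf X$ be the covariate matrix of fold 3, and put $M(H)=\hat\Gamma-\mathbf X^\top H/n$. Choose $H\in\mathbb R^{n\times d}$, with entries bounded by $b_n=e^{C_0+1}L$, by one of the rules below.
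4. On fold 3, compute $\hat\tau=n^{-1}\sum_iW_i(Y_i-H_i)$. Return the feature with the largest estimated contrast.

The four rules are as follows.

- **(IPW)** Take $H=0$.
- **(Exact)** Minimize $\|M(H)\|_{s,k}$ subject to $\max_{u\in\mathbb S_k}\|Hu\|\le L\sqrt n$.
- **(LP)** Minimize the largest absolute entry $\|M(H)\|_{\max}$.
- **(SDP)** Minimize $t+2s\|\Lambda\|_{\max}$ over $H$, $t\ge0$ and symmetric $\Lambda$, subject to $M(H)M(H)^\top\preceq tI+\Lambda$ and $\|H\|_{\rm op}\le L\sqrt n$.

The first rule gives the learner of Wibisono and Wang. The last is a semidefinite program, by the Schur complement. For the linear class, every rule except (Exact) runs in polynomial time, and additive accuracy $1/n$ suffices.

**Proposition 1 (Statistical benchmark).** *Suppose Assumptions 1 and 2 hold, and set $V=k$ for the linear class. Rule (Exact) has risk $\lesssim\sqrt{V/n}+s/n$, and rule (IPW) has risk $\lesssim\sqrt{(V+s)/n}$. For the linear class, every learner has risk at least $c(\sqrt{k/n}+s/n)$, for some constant $c>0$ and all large $n$.*

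Appendix B gives the proof. Statistically, then, the moving target is harmless. Confounding adds the same term $s/n$ as it does for one prespecified feature.

### 2.3 The limits of retraining and refitting

A natural response to the moving target is to train a score, fit its outcome regression, update the weights, and repeat. The following model covers all such schemes.

**Black-box learners.** A black-box learner sees all covariates and treatments and has unlimited computing power. It reaches the outcomes through two kinds of call, chosen adaptively.

- *Train$(w)$*, for any $w\in\mathbb R^n$, returns the maximizer $g$ of $\sum_iw_ig(Y_i)$ and its scores $g(Y_1),\dots,g(Y_n)$. Ties are broken by a fixed order.
- *Score$(g)$* returns the scores of any named feature.

IPW uses one call, and $|\mathcal G|$ calls suffice to run rule (Exact). For indicator features, *Train* also minimizes any loss of the form $\sum_i\ell_i\{g(Y_i)\}$, since that loss is affine in the scores.

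**Theorem 1 (Refitting does not improve on weighting).** *There is a constant $c>0$ with the following property. Let $L^3\le\log m\le s$, and let $\mathcal G$ consist of the $m$ coordinate indicators on the outcome space $\{-1,1\}^m$. For every black-box learner that makes at most $m^{c/L}$ calls, and all large $n$, there is a law satisfying Assumptions 1 and 2 under which*
$$\max_{g\in\mathcal G}\theta(g)\ge\frac1{3L^2}\sqrt{\frac sn}\qquad\text{and}\qquad\mathbb P\{\theta(\hat g)=0\}=1-o(1).$$

Appendix C gives the proof, which uses no conjecture. For example, take $s=n^{1/3}$ and $\log m\asymp L^3$. Up to logarithms, every contrast can be estimated to within $n^{-1/2}$, and regret $n^{-1/2}$ is attainable. Yet any polynomial number of rounds leaves the regret at $n^{-1/3}$, which one round of IPW already achieves. In the hospital example, no round ever returns the one feature that the tool changes.

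### 2.4 The polynomial-time rate

A learner may also work directly with the embedding, for instance by differentiating through a nuisance fit. To cover all such methods we use two standard conjectures. The second is stated by Brennan and Bresler (2020).

**Assumption 3 (Planted clique hardness).** For every fixed $\eta>0$, no polynomial-time test has error probabilities tending to zero in the following problems.

- **(PC)** Distinguish the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\eta}\rceil$ uniformly chosen vertices.
- **(BPC)** Distinguish an $N_1\times N_2$ matrix of fair bits from one with a uniformly placed $k_1\times k_2$ block of ones. Here $N_1$ and $N_2$ are polynomially related, and $k_i\le N_i^{1/2-\eta}$.

**Theorem 2 (Optimal regret in polynomial time).** *Consider the linear class under Assumptions 1 and 2, and define*
$$\kappa=\min\{k,\sqrt d,n/s\},\qquad r_n=\sqrt{\frac kn}+\frac{s\sqrt\kappa}{n}.$$

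*(a) One of the rules (IPW), (LP) and (SDP) has risk $\lesssim r_n$.*

*(b) Under (BPC), no polynomial-time learner has risk $O(n^{-\varepsilon}r_n)$, for any $\varepsilon>0$. If $d\ge n$, this also holds under (PC) alone.*

Appendix D gives the proof. The three values of $\kappa$ correspond to three optimal methods: debiasing each coordinate, debiasing the embedding jointly, and not debiasing at all. In particular, IPW is optimal in polynomial time when $s\min\{k,\sqrt d\}\ge n$.

For example, let $s=n^{2/3}$, $k=n^{1/3}$ and $d=n$. The minimax regret is $n^{-1/3}$, as in a randomized experiment. Rule (LP) estimates any one contrast at that same rate. The best polynomial-time regret is nevertheless $n^{-1/6}$.

The hard laws involve an exact cancellation. The next result shows that their existence has a cost even for data with no confounding.

**Corollary 1 (Certifying that nothing changed).** *Suppose $s/\sqrt n$ and $k$ grow as positive powers of $n$, and adopt the hardness assumption of Theorem 2(b). Let $\hat U$ be computable in polynomial time and satisfy $\mathbb P\{\hat U\ge\max_g\theta(g)\}\ge0.9$ throughout the model. Let $P_0$ make $A$ a fair sign and $X,Y$ standard Gaussian, all independent. Then for every $\varepsilon>0$,*
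$$P_0\bigl(\hat U\ge n^{-\varepsilon}s\sqrt\kappa/n\bigr)>1/3\quad\text{for infinitely many }n.$$

By contrast, rule (Exact) gives a valid upper bound that is $\lesssim\sqrt{k/n}+s/n$ under $P_0$.

**Remark 1 (Bounded scores).** In the regime of Corollary 1, the regret lower bound $n^{-\varepsilon}s\sqrt\kappa/n$ also holds for the scores $\sigma(u^\top y)$, $u\in\mathbb S_k$. These have the sigmoid form used by Wibisono and Wang. Appendix D proves the corollary and this remark.

## 3 When the treatment is also unstructured

Suppose now that the treatment is the draft shown to the clinician. Wibisono and Wang learn a treatment score $f$ and an outcome score $g$ by maximizing
$$\mathcal J(f,g)=\mathbb E[\operatorname{Cov}\{f(A),g(Y)\mid X\}].$$
We study linear scores $u^\top A$ and $w^\top Y$ with unit vectors $u,w\in\mathbb R^d$, where the exponent of $d$ lies in $(0,1)$.

**Assumption 4 (Gaussian embeddings with sparse confounding).** The vector $(X,A,Y)\in\mathbb R^{p+2d}$ is centered Gaussian, with covariance eigenvalues in $[1/4,4]$. Moreover, $\mathbb E(A\mid X)=B^\top X$, where $B$ has at most $s$ nonzero rows.

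The objective is then $u^\top\Omega w$, where $\Omega=\operatorname{Cov}(A,Y\mid X)$. Regret and risk are defined as before.

**Theorem 3 (The polynomial-time threshold for consistency).** *Suppose Assumption 4 holds.*

*(a) Some learner has risk $\lesssim\sqrt{(d+s)/n}$.*

*(b) Some polynomial-time learner has risk $\lesssim\sqrt{(d+s\sqrt d)/n}$.*

*(c) If $s\sqrt d\ge n^{1+\varepsilon}$ for some $\varepsilon>0$, then under (BPC) no polynomial-time learner has risk tending to zero.*

Appendix E gives the proof. Take $s=d=n^{3/4}$. Without confounding, a singular value decomposition has regret $n^{-1/8}$. With confounding, the data still support that rate, and any fixed pair can be evaluated at that rate in polynomial time. Yet no polynomial-time method finds a nearly optimal pair.

## 4 Discussion

For unstructured outcomes, measuring every confounder does not make optimal adjustment tractable. The moving target costs nothing in statistical rate, but it can cost a polynomial factor in accuracy, or consistency itself, once computation is limited. The results support IPW for black-box feature classes. They also identify a range in which joint debiasing of an explicit embedding does better.

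The lower bounds are worst-case statements, and they do not explain the behavior of a particular optimizer on a particular data set. We assume $p\ge n^3$, and smaller covariate dimensions may allow better algorithms. Theorems 2(b) and 3(c) and Corollary 1 are conditional on Assumption 3. We do not know whether (PC) alone suffices for dense scores.

---

# Supplementary Materials

## A Preliminaries

"With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. The constants $c,C$ may change between lines. Contrasts are bounded by a constant, so regret bounds that hold w.h.p. give risk bounds.

We use standard sub-Gaussian concentration and matrix norm bounds (Vershynin, 2018), together with three facts.

**(F1)** Take $n$ i.i.d. pairs $(U,U')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ whose projections on $\mathbb S_{k_1}$ and $\mathbb S_{k_2}$ have bounded $\psi_2$-norms. Suppose $N=L+\sum_{j=1}^2k_j\log(ed_j/k_j)=O(n)$. Then w.h.p. the averages of $(v^\top U)(u^\top U')$ are within $C\sqrt{N/n}$ of their means, uniformly over $v\in\mathbb S_{k_1}$ and $u\in\mathbb S_{k_2}$. This is Bernstein's inequality applied on a $1/4$-net for each support.

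**(F2)** For independent fair signs $\epsilon_i$ and $t\ge1$, the sum $\sum_{i\ne i'}\epsilon_i\epsilon_{i'}a_{ii'}$ exceeds $Ct\|a\|_F$ in magnitude with probability at most $2e^{-t}$. This is the Hanson–Wright inequality.

**(F3)** Suppose $X$ satisfies Assumption 2, $n\ge Cs\log p$ and $|S|\le s$. Then w.h.p. $\|\mathbf X\Delta\|^2\ge cn\|\Delta\|^2$ for all $\Delta$ with $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$ (Rudelson and Zhou, 2013).

**Truncation.** The lower bounds of Section 2 use laws with Gaussian components. In each, $X$ has bounded sub-Gaussian norm, $\mathbb EXX^\top\succeq I$, and $\|\beta\|\le2\sqrt{s/n}$.

To place such a law in the model, condition on $\{\|X\|_\infty\le L,\ |\beta^\top X|\le1\}$. For the linear class, also replace $Y(a)$ by zero when $\|Y(a)\|_\infty>L$. These changes preserve the propensity score and unconfoundedness. They affect events of probability $n^{-\omega(1)}$. The sample law therefore moves by $n^{-\omega(1)}$ in total variation, and by Cauchy–Schwarz so do all contrasts and second moments. We may thus calculate with the untruncated laws.

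**Lemma 1 (The three programs).** *Let $(X_i',\xi_i')$ and $(X_i,\xi_i)$, $i\le n$, be i.i.d. pairs forming folds 2 and 3, with all entries bounded by $b_n$ w.h.p. Suppose $X$, and $u^\top\xi$ for $u\in\mathbb S_k$, have bounded sub-Gaussian norms, and $k\log(ed/k)=O(n)$. Put $\Gamma=\mathbb EX\xi^\top$ and $E(H)=\Gamma-\mathbf X^\top H/n$. Then w.h.p.:*

*(a) Rule (Exact) gives $\|E(H)\|_{s,k}\lesssim\sqrt{\{s+k\log(ed)\}/n}$.*

*(b) If $d$ is polynomial in $n$, rule (LP) gives $\|E(H)\|_{s,k}\lesssim\sqrt{sk/n}$.*

*(c) If $d\le n$ and $\xi$ has bounded sub-Gaussian norm, rule (SDP) gives $\|E(H)\|_{s,d}\lesssim\sqrt{(d+s\sqrt d)/n}$.*

*Proof.* We have $E(H)=(\Gamma-\hat\Gamma)+M(H)$, and by (F1) the first term obeys each stated bound. To bound the optimal values, let $H^\circ$ have rows $\xi_i$. By (F1), $H^\circ$ is feasible for the relevant program w.h.p. Moreover,
$$M^\circ:=M(H^\circ)=\frac1n\sum_iG_i,\qquad G_i=X_i'\xi_i'^\top-X_i\xi_i^\top .$$
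Part (a) follows from (F1) applied to each fold. Part (b) follows from $\|M^\circ\|_{\max}\lesssim n^{-1/2}$ and $\|M\|_{s,k}\le\sqrt{2sk}\,\|M\|_{\max}$.

For (c), any feasible point and any $v\in\mathbb S_{2s}$ satisfy
$$\|M(H)^\top v\|^2\le t+\|\Lambda\|_{\max}\|v\|_1^2\le t+2s\|\Lambda\|_{\max}.$$
It therefore suffices to find $t\lesssim d/n$ and $\|\Lambda\|_{\max}\lesssim\sqrt d/n$ that are feasible with $H^\circ$.

Let $\hat\Sigma$ be the second-moment matrix of all $2n$ covariate vectors, and let $\Sigma\preceq CI$ be its mean. Since $\|\xi\|^2\le b_n^2d$ in both folds,
$$M^\circ M^{\circ\top}\preceq\frac{4b_n^2d}{n}\hat\Sigma+O,\qquad O=\frac1{n^2}\sum_{i\ne i'}G_iG_{i'}^\top .$$
Take $t=4Cb_n^2d/n$ and $\Lambda=(4b_n^2d/n)(\hat\Sigma-\Sigma)+O$. The first part of $\Lambda$ has entries $\lesssim d/n^{3/2}\le\sqrt d/n$.

For $O$, consider the $\xi$-vectors of two distinct units. Conditioning on one of them shows that their inner product is $\lesssim\sqrt d$, simultaneously over all pairs w.h.p. Hence every entry of $G_iG_{i'}^\top$, $i\ne i'$, is $\lesssim\sqrt d$. The $G_i$ are independent and symmetrically distributed, so we may multiply them by independent fair signs. Applying (F2) given the $G_i$, with a union bound over entries, yields $\|O\|_{\max}\lesssim n^{-2}\cdot n\sqrt d$. ∎

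**Lemma 2 (A masked Gaussian model).** *Let $A$ be a fair sign, and let $Y\in\mathbb R^d$ and $Z\in\mathbb R^p$ be standard Gaussian, all independent. Let $Q_{S,K}$ be the law of $(X,A,Y)$, where*
$$X=\gamma\Bigl(\sum_{l\in K}Y_l-A\Bigr)1_S+Z .$$
*If $\gamma^2|S||K|\le1$, this is the observed law of an unconfounded model with an $|S|$-sparse logistic propensity score. Its effect $\tau$ is a positive multiple of $1_K$, and $\|\tau\|\ge\gamma^2|S|\sqrt{|K|}$.*

*Proof.* Put $v=1_S/\sqrt{|S|}$, $u=1_K/\sqrt{|K|}$, $\delta=\gamma\sqrt{|S|}$ and $\rho=\delta\sqrt{|K|}\le1$. Then $X\mid A\sim N(-\delta Av,I+\rho^2vv^\top)$. Bayes' rule gives a logistic propensity score with $\beta=-2\delta v/(1+\rho^2)$. Gaussian conditioning gives $Y=Y(A)$, where
$$Y(a)=\frac{\rho\,(v^\top X+\delta a)}{1+\rho^2}\,u+\zeta$$
and $\zeta$ is Gaussian and independent of $(X,A)$. Thus $Y(1)-Y(-1)=\tau=2\rho\delta u/(1+\rho^2)$, whose norm is at least $\rho\delta$. ∎

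## B Proof of Proposition 1: Statistical benchmark

**The propensity fit.** Let $\lambda=L^2/\sqrt n$, let $S$ be the support of $\beta$, and let $\tilde\Delta$ be the error before thresholding. By Hoeffding's inequality, the gradient of the loss at $\beta$ has entries at most $\lambda/2$ w.h.p. The logistic loss has curvature bounded below on $[-C_0,C_0]$. Comparing the objective at the minimizer and at $\beta$ gives
$$c\|\mathbf X\tilde\Delta\|^2/n\le\tfrac32\lambda\|\tilde\Delta_S\|_1-\tfrac12\lambda\|\tilde\Delta_{S^c}\|_1 ,$$
where $\mathbf X$ here refers to fold 1. Then (F3) gives $\|\tilde\Delta\|\le C\lambda\sqrt s$. Thresholding at most doubles the error. So $\Delta=\beta-\hat\beta$ is $2s$-sparse, with $\|\Delta\|\lesssim\sqrt{s/n}$. From now on we condition on fold 1.

**An expansion.** Put $\eta=\beta^\top X$ and $D=\Delta^\top X$. Clipping occurs only when $|D|>1$, so $|\eta-\hat\eta|\le|D|$ and $|\eta-\hat\eta-D|\le D^2$. The true weight $W_0=A(1+e^{-A\eta})$ satisfies $\mathbb E(W_0Y)=\tau$. Taylor expansion on a bounded interval gives
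$$W-W_0=e^{-A\hat\eta}D+O(D^2),\qquad\mathbb E(W\mid X)=\frac{\sigma(\eta)-\sigma(\hat\eta)}{\sigma'(\hat\eta)}=D+O(D^2).$$
Consequently,
$$\hat\tau-\tau=\frac1n\sum_i\{W_iY_i-\mathbb E(WY)\}-\frac1n\sum_i\{W_i-\mathbb E(W_i\mid X_i)\}H_i+E(H)^\top\Delta+\mathrm{Rem},$$
where
$$|u^\top\mathrm{Rem}|\le C\,\mathbb E(D^2|u^\top Y|)+\frac Cn\sum_iD_i^2|u^\top H_i| .$$

The matrix $H$ depends on fold 3 only through its covariates. Hoeffding's inequality therefore applies to each coordinate of both sums, the second one conditionally on fold 2 and $\mathbf X$. Sub-Gaussianity gives $\mathbb E(D^2|u^\top Y|)\le C\|\Delta\|^2$, and $\max_iD_i^2\lesssim\|\Delta\|^2$ w.h.p. Hence w.h.p.
$$\max_{u\in\mathbb S_k}|u^\top(\hat\tau-\tau)|\lesssim\sqrt{\frac Vn}+\sqrt{\frac sn}\,\|E(H)\|_{s,k}+\frac sn\Bigl(1+\max_{u\in\mathbb S_k}\frac{\|Hu\|}{\sqrt n}\Bigr).\tag{1}$$
The regret is at most twice the left side. For (IPW), use $\|E(0)\|_{s,k}\le C$. For (Exact), use Lemma 1(a) and $\sqrt{s(s+V)}/n\le s/n+\sqrt{V/n}$.

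**The lower bound $\sqrt{k/n}$.** Let $A$ and the entries of $X$ be independent fair signs. Independently of these, let $Y(a)$ have independent $\pm1$ entries with means $a\tau_l/2$. Take $\tau_l=c\omega_l/\sqrt n$ for $l\le k$, with fair signs $\omega_l$, and $\tau_l=0$ otherwise.

Flipping one sign changes the sample law by $O(c^2)$ in Kullback–Leibler divergence. For small $c$, Pinsker's inequality gives $\mathbb E|\mathbb E(\omega_l\mid\text{data})|\le1/4$. Any unit vector $\hat u$ then satisfies
$$\mathbb E\,\hat u^\top\tau\le\mathbb E\|\mathbb E(\tau\mid\text{data})\|\le\tfrac c2\sqrt{k/n},$$
which is half of the largest contrast.

**The lower bound $s/n$.** Use Lemma 2 with $K=\{1\}$, $\gamma=n^{-1/2}$ and a uniform $s$-subset $S$. The vector $h=(\gamma(Y_{i1}-A_i))_{i\le n}$ has $\|h\|^2\le3$ with probability $1-o(1)$. Given the treatments and outcomes, the likelihood ratio of the mixture to $P_0$ then has second moment
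$$\mathbb E\exp(\|h\|^2|S\cap S'|)\le(1+e^3s/p)^s\to1,$$
where $S'$ is an independent copy of $S$. So the mixture is within $o(1)$ of $P_0^{\otimes n}$ in total variation.

The same holds after the first outcome coordinate is negated. The two mixtures have effects $\pm te_1$ with $t\ge s/n$, and the two regrets of any $\hat u$ sum to $2t$. The risk is therefore at least $(1-o(1))s/n$. ∎

## C Proof of Theorem 1: Refitting does not improve on weighting

We hide one affected feature among unaffected decoys. We then show that a decoy wins for every weight vector that the learner is likely to try.

**Step 1: The laws.** Put $r=\lfloor c_1\log(m)/L\rfloor$ for a small constant $c_1$. Put $\gamma=1/(L\sqrt n)$ and $\delta=\gamma\sqrt s$. Take $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ covariates. In block $t$, independently choose a uniform index $j_t$ and a fair sign $\epsilon_t$, and set $v=s^{-1/2}\sum_t\epsilon_te_{j_t}$.

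Let $A$ be a fair sign, and let $X=Z-\delta Av$ with $Z$ an independent standard Gaussian vector. The propensity score is logistic with $\beta=-2\delta v$.

Let $\mathcal U$ be the set of vectors with exactly $r$ nonzero entries, each equal to $\pm r^{-1/2}$. Draw $u_1,\dots,u_m$ uniformly from $\mathcal U$, and draw $J$ uniformly from the indices above $m/2$, all independently. Let $\chi(x)$ be $x/(2L)$ clipped to $[-1/2,1/2]$. Given $X$, generate the coordinates of $Y(a)\in\{-1,1\}^m$ independently of each other and of $A$, with means
$$\chi(u_l^\top X)\quad(l\ne J),\qquad\chi(v^\top X+\delta a)\quad(l=J).$$
For $g_l(y)=(1+y_l)/2$, we have $\theta(g_l)=0$ when $l\ne J$, and $\theta(g_J)=(1-o(1))\delta/(2L)$. It suffices to show that the learner returns $g_J$ with probability $o(1)$, on average over these laws.

Write $\mathbf X,\mathbf Z,\mathbf A$ for the sample arrays and $y^*\in\{-1,1\}^n$ for the observed column $J$. Given $(\mathbf X,\mathbf A,v)$, its entries are independent with means $\chi(\mathbf Zv)$. Given $(\mathbf X,\mathbf A)$, the decoy columns are i.i.d. from a law $\nu$ and are independent of $(v,y^*)$.

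**Step 2: What covariates and treatments reveal.** Let $\mathbf X_j$ be column $j$ of $\mathbf X$, and put $\psi_j=\gamma\mathbf A^\top\mathbf X_j$. Since $\|v\|=1$, the likelihood of $v$ is proportional to $\prod_t\exp(-\epsilon_t\psi_{j_t})$. The pairs $(\epsilon_t,j_t)$ therefore remain independent given $(\mathbf X,\mathbf A)$.

With probability $1-o(1)$, the following hold:

1. $\max_j|\psi_j|\le1$ and $\|\mathbf X\|_{\rm op}\le3\sqrt p$.
2. $\sum_i(|u^\top X_i|-L)_+\le CrL$ for every $u\in\mathcal U$.
3. $\|\mathbb E(\mathbf Zv\mid\mathbf X,\mathbf A)\|\le1$.

Item 1 follows from Gaussian tail bounds, since given $(\mathbf A,v)$ each $\psi_j$ has variance $L^{-2}$ and mean at most $L^{-2}$ in magnitude. For item 2, note that $\mathbb E\exp\{(|u^\top X|-L)_+\}\le1+e^{-cL^2}$. Apply Markov's inequality to the product over units, and use $|\mathcal U|\le(2p)^r$.

For item 3, put $\Xi_j=\mathbf X_j\sinh\psi_j-\gamma\mathbf A\cosh\psi_j$. Since $\mathbf Zv=\mathbf Xv+\delta\mathbf A$, the posterior above gives
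$$\mathbb E(\mathbf Zv\mid\mathbf X,\mathbf A)=-\frac1{\sqrt s}\sum_t\frac{\sum_{j\in\text{block }t}\Xi_j}{\sum_{j\in\text{block }t}\cosh\psi_j}.$$
Given $(\mathbf A,v)$, the $\Xi_j$ are independent, with $\mathbb E\|\Xi_j\|^2\le Cn$. Gaussian integration by parts shows that they have mean zero off the support of $v$. Each numerator thus has expected norm at most $C\sqrt{nq}$, and each denominator is at least $q$. The expected norm of the whole expression is at most $C\sqrt{sn/q}$, which tends to zero because $p\ge n^3$.

Fix $(\mathbf X,\mathbf A)$ satisfying items 1–3. Let $\mathcal N$ be the event $\|\mathbf Zv\|_\infty\le L$, whose unconditional probability is $1-o(1)$.

**Step 3: An upper bound for the affected feature.** Let $R\ge32r$ be a constant multiple of $r$, chosen in Step 4. For $w\in\mathbb R^n$, let $I$ index its $R$ entries largest in magnitude, and let $\omega=\min_{i\in I}|w_i|$. Let $w'$ be $w$ with these entries set to zero. Define
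$$h=\max_{u\in\mathcal U}\langle w',\mathbf Xu\rangle,\qquad t(w)=\|w_I\|_1-\frac{R\omega}4+\frac h{2L}+C_1\sqrt r\,\|w'\|.$$
We claim that, for an absolute constant $C_1$ and each fixed $w$,
$$\mathbb P\{\langle w,y^*\rangle>t(w),\ \mathcal N\mid\mathbf X,\mathbf A\}\le3e^{-r}.\tag{2}$$

Put $b=\mathbf X^\top w'$, so that $\langle w',\mathbf Xv\rangle=s^{-1/2}\sum_t\epsilon_tb_{j_t}$. The $r$ largest values of $|b_j|$ sum to $\sqrt r\,h$. Terms with $j_t$ among these indices therefore contribute at most $h\sqrt{r/s}$ in total magnitude.

The other terms are independent and bounded by $h/\sqrt{rs}$. By item 1, each value of $j_t$ has posterior probability at most $2/q$, so their total variance is at most $2\|b\|^2/(sq)\le C\|w'\|^2$. Bernstein's inequality and item 3 give, except with probability $e^{-r}$,
$$\langle w',\mathbf Zv\rangle\le C\sqrt r\,\|w'\|+Ch\sqrt{r/s}\le C\sqrt r\,\|w'\|+h .$$

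On $\mathcal N$ we have $\chi(\mathbf Zv)=\mathbf Zv/(2L)$. By Hoeffding's inequality, $\langle w',y^*-\chi(\mathbf Zv)\rangle\le\sqrt{2r}\,\|w'\|$ except with probability $e^{-r}$.

Finally, given $v$, each $y_i^*$ with $i\in I$ independently disagrees with the sign of $w_i$ with probability at least $1/4$. At least $R/8$ of them disagree, except with probability $e^{-R/32}\le e^{-r}$. In that case $\langle w_I,y_I^*\rangle\le\|w_I\|_1-R\omega/4$. The three bounds together prove (2).

**Step 4: A lower bound for the decoys.** We claim that, for every $w$,
$$\nu\{y:\langle w,y\rangle\ge t(w)\}\ge m^{-1/2}.\tag{3}$$
With probability at least $(2p)^{-r}$, the decoy's direction $u$ attains $h$. Condition on this. Since $\|w'\|_\infty\le\omega$, item 2 shows that $\langle w',y\rangle$ has mean at least $h/(2L)-Cr\omega$. With probability at least $4^{-R}$, the decoy agrees with the signs of $w$ on $I$.

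For the fluctuation on the other coordinates, we use the grouping idea of Montgomery-Smith (1990). Deal these coordinates cyclically into $Q$ groups, in decreasing order of $|w_i|$. The squared norms of the groups differ by at most $\omega^2$. Each group $G$ therefore has $\|w_G\|\ge\|w'\|/\sqrt Q-\omega$.

The centered sum $\zeta_G=\sum_{i\in G}w_i(y_i-\mathbb Ey_i)$ has variance at least $\frac34\|w_G\|^2$ and fourth moment at most $C\|w_G\|^4$. Hölder's inequality gives $\mathbb E(\zeta_G)_+=\frac12\mathbb E|\zeta_G|\ge c\|w_G\|$. By the Paley–Zygmund inequality, $\zeta_G\ge c_0\|w_G\|$ with probability at least $c_0$, for an absolute constant $c_0>0$.

The groups and $I$ are independent given $u$. So, with total probability at least $(2p)^{-r}4^{-R}c_0^Q$,
$$\langle w,y\rangle\ge\|w_I\|_1+\frac h{2L}+c_0\sqrt Q\,\|w'\|-(Cr+c_0Q)\omega .$$
Choose $Q=\lceil(C_1/c_0)^2r\rceil$, and then $R\ge4(Cr+c_0Q)$. The right side is now at least $t(w)$. The probability is at least $e^{-CrL}$, which exceeds $m^{-1/2}$ when $c_1$ is small. This proves (3).

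By Sauer's lemma, halfspaces cut out at most $2^{2n^2}$ subsets of $\{-1,1\}^n$. The probability that the first $\lfloor m/2\rfloor$ decoys miss one of $\nu$-measure at least $m^{-1/2}$ is at most $2^{2n^2}e^{-\sqrt m/3}=o(1)$. Hence, with probability $1-o(1)$,
$$\max_{l\le m/2}\langle w,y_l\rangle\ge t(w)\quad\text{for all }w\in\mathbb R^n.\tag{4}$$

**Step 5: Adaptive calls.** Form a reference data set by replacing $y^*$ with a fresh decoy. Run the learner on it, with the same internal randomness, for $T\le e^{r/2}$ calls. This run is independent of $J$. It is also independent of $(v,y^*)$ given $(\mathbf X,\mathbf A)$.

The run names, receives or outputs at most $T+1$ features. They include $g_J$ with probability at most $2(T+1)/m$. By (2), the probability that $\mathcal N$ holds and one of its weight vectors has $\langle w,y^*\rangle>t(w)$ is at most $3Te^{-r}$. Both bounds are $o(1)$.

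Suppose that neither event occurs and that $\mathcal N$ and (4) hold. For each weight vector in the run, a decoy of index less than $J$ does at least as well as $y^*$. With ties broken toward smaller indices, every call then has the same answer on the actual data. By induction the two runs coincide, so the output is not $g_J$. Since $e^{r/2}\ge m^{c/L}$ for $c=c_1/4$, the theorem follows. ∎

## D Proof of Theorem 2: Optimal regret in polynomial time

### D.1 The upper bound

If $\kappa=n/s$, rule (IPW) attains $r_n$ by Proposition 1.

Rule (LP) has $\|Hu\|\le b_n\sqrt{nk}$ on $\mathbb S_k$. By (1) and Lemma 1(b), its risk is $\lesssim\sqrt{k/n}+s\sqrt k/n$. This is $\lesssim r_n$ if $\kappa=k$ or $s\le\sqrt n$.

In the remaining case, $\kappa=\sqrt d\le n/s<\sqrt n<s$. Thus $d\le n$ and $d\le s\sqrt d$. By (1) and Lemma 1(c), rule (SDP) has risk $\lesssim\sqrt{k/n}+sd^{1/4}/n$.

### D.2 A hard testing problem

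If $s=O(\sqrt n)$ or $k=O(1)$, part (b) follows from Proposition 1. Otherwise $s/\sqrt n$ and $\kappa$ grow as positive powers of $n$. It suffices to treat small $\varepsilon$, so that $k_0=\lfloor\kappa n^{-\varepsilon}\rfloor$ also grows as a positive power.

**Lemma 3.** *There is $\gamma\asymp1/(L^2\sqrt n)$ with the following property under the hardness assumption of part (b). No polynomial-time test on $2n$ observations has, for all large $n$, error at most $1/3$ under $P_0$ and under every $Q_{S,K}$ with $s/4\le|S|\le s$ and $k_0/4\le|K|\le k_0$.*

*Proof.* Suppose such a test exists. We use it to detect a planted clique.

*A matrix of bits.* We first obtain a $p\times N_2$ matrix with $N_2\le\min(d,n)$. Its entries are fair bits, except that under the alternative a block $S\times K^+$ consists of ones.

Under (BPC), take $N_2=\min(d,n)$ and a block of size $s\times k_0$. This is covered by the conjecture, because $s\le p^{1/3}$ and $k_0\le\sqrt{N_2}\,n^{-\varepsilon}$.

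Under (PC) with $d\ge n$, take a graph on $N\sim s^2n^\varepsilon$ vertices with clique size $N^{1/2-\eta}\sim s$. This fixes $\eta>0$, and every large $N$ arises for some $n$. Use half of the vertices as rows and $N_2=\lfloor k_0N/(2s)\rfloor$ other vertices as columns. This is possible, and $N_2\le n$, because $k_0\le n^{1-\varepsilon}/s\le s$. By hypergeometric concentration, $|S|\sim s/2$ and $|K^+|\sim k_0/2$ with probability $1-o(1)$. Add rows of fair bits to reach $p$ rows.

*A Gaussian matrix.* Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(1/L,1)$ conditioned on $(-\infty,L/2]$. Then $f_1\le2\varphi$ for large $n$, so $f_0=2\varphi-f_1$ is a density. Both can be sampled by rejection from $\varphi$.

Replace each bit $b$ by a draw from $f_b$. A fair bit becomes exactly $N(0,1)$. A planted one becomes $N(1/L,1)$, up to total variation $e^{-cL^2}$.

*Independent copies.* Let $R=\lceil L^2\rceil$. Append $R-1$ fresh standard normals to each entry, and apply an orthogonal matrix whose first column has all entries $R^{-1/2}$. Given the block, this yields $R$ independent matrices with standard Gaussian noise. Their mean is $\mu1_S1_{K^+}^\top$ under the alternative, where $\mu=1/(L\sqrt R)$, and zero under the null.

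*An observational study.* Fix one copy $\mathbf M$ and a column $l_0$, which will play the role of the treatment. Draw $2n$ fair treatments and independent standard Gaussian outcomes. Form the $2n\times N_2$ matrix $\mathbf F$ whose column $l_0$ is $-\mathbf A$ and whose other columns are the corresponding outcome coordinates.

For a constant $C_*$, the matrix $\tilde{\mathbf F}=\mathbf F/(C_*\sqrt n)$ has operator norm at most one, except with probability $e^{-n}$. With a fresh standard Gaussian matrix $\mathbf Z'$, set
$$\mathbf X=\tilde{\mathbf F}\mathbf M^\top+(I-\tilde{\mathbf F}\tilde{\mathbf F}^\top)^{1/2}\mathbf Z'.\tag{5}$$
Given $\mathbf F$, the columns of $\mathbf X$ are independent Gaussian vectors with identity covariance. Those in $S$ have mean $\gamma\mathbf F1_{K^+}$, where $\gamma=\mu/(C_*\sqrt n)$, and the others have mean zero.

Up to total variation $n^{-\omega(1)}$, we have therefore produced an i.i.d. sample from $P_0$ under the null. Under the alternative, if $l_0\in K^+$, the sample comes from $Q_{S,K^+\setminus\{l_0\}}$.

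*Detection.* For every $l_0$, build one study from each copy and run the assumed test on it. Report a clique if, for some $l_0$, a majority of the $R$ tests reject. By Hoeffding's inequality, this has probability at most $N_2e^{-R/18}+o(1)=o(1)$ under the null. Under the alternative, any fixed $l_0\in K^+$ gives a majority with probability $1-o(1)$. This contradicts the hardness assumption. ∎

### D.3 From learning to testing

The laws in Lemma 3 have $\gamma^2|S||K|\le1$. By Lemma 2,
$$\max_g\theta(g)=\|\tau\|\ge cL^{-4}n^{-\varepsilon/2}\,s\sqrt\kappa/n.\tag{6}$$
If $s\sqrt\kappa/n=O(\sqrt{k/n})$, part (b) again follows from Proposition 1. Otherwise, a learner with risk $O(n^{-\varepsilon}r_n)$ has expected regret $o(\|\tau\|)$ on these laws. By Markov's inequality, its output satisfies $\hat u^\top1_K\ge\sqrt{|K|}/2$ with probability $1-o(1)$.

Run the learner on $n$ observations. On the other $n$, reject when
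$$\max_{j\le p}\Bigl|n^{-1/2}\sum_iX_{ij}\,\hat u^\top Y_i\Bigr|>L.\tag{7}$$
Given $\hat u$, the summands have bounded sub-exponential norm. Under $P_0$ they are centered, so Bernstein's inequality and a union bound give size $o(1)$. Under $Q_{S,K}$, for $j\in S$, the normalized sum has bounded variance and mean
$$\sqrt n\,\gamma\,\hat u^\top1_K\ge c\sqrt{k_0}/L^2\gg L.$$
The power tends to one, which contradicts Lemma 3. This proves part (b). ∎

**Proof of Corollary 1.** It suffices to treat small $\varepsilon$. Reject when $\hat U\ge n^{-\varepsilon}s\sqrt\kappa/n$. By (6) and coverage, the power is at least $0.9-o(1)$ on every law in Lemma 3. Hence the size exceeds $1/3$ infinitely often. ∎

**Proof of Remark 1.** In Lemma 2 we have $Y(1)=Y(-1)+\tau$. The score $\sigma(u^\top y)$ therefore has contrast
$$(u^\top\tau)\,\mathbb E\int_0^1\sigma'\{u^\top Y(-1)+t\,u^\top\tau\}\,dt .$$
The argument of $\sigma'$ has bounded sub-Gaussian norm, so the expectation lies in $[c,1/4]$. Expected regret $o(\|\tau\|)$ thus forces $\hat u^\top1_K\ge c'\sqrt{|K|}$ with probability $1-o(1)$. Test (7) applies unchanged. ∎

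## E Proof of Theorem 3: The polynomial-time threshold for consistency

**Parts (a) and (b).** No propensity fit is needed. Take $\xi=Y$ and $k=d$, and choose $H$ by rule (Exact) or rule (SDP). Return a leading singular pair of $\hat\Omega=\mathbf A^\top(\mathbf Y-H)/n$, computed on fold 3. The regret is at most $2\|\hat\Omega-\Omega\|_{\rm op}$.

Write $\mathbf A=\mathbf XB+\mathbf E$. Then
$$\hat\Omega-\Omega=\Bigl(\frac{\mathbf E^\top\mathbf Y}n-\Omega\Bigr)-\frac{\mathbf E^\top H}n+B^\top\Bigl\{\frac{\mathbf X^\top\mathbf Y}n-\Gamma+E(H)\Bigr\}.$$
By (F1), the first term has operator norm $\lesssim\sqrt{d/n}$. The Gaussian matrix $\mathbf E$ is independent of $H$, and $\|H\|_{\rm op}\le L\sqrt n$. The second term therefore obeys the same bound.

For each unit vector $u$, the vector $Bu$ is $s$-sparse with norm at most $16$. By (F1), the third term has norm $\lesssim\sqrt{(s+d)/n}+\|E(H)\|_{s,d}$. Lemma 1(a) and Lemma 1(c) give the two claims.

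**Part (c).** Use the reduction of Lemma 3 with $N_2=2d$ and $\mathbf F=(-\mathbf A,\mathbf Y)$, all of whose entries are standard Gaussian. No column needs to be singled out. Plant a block of size $s\times k_0$, where now
$$k_0=\lfloor1/(\gamma^2s)\rfloor\asymp L^4n/s.$$
Since $n/s\le\sqrt d\,n^{-\varepsilon}$, this problem is covered by (BPC).

Under the null, (5) produces independent standard Gaussian vectors $X,A,Y$. Under the alternative, it produces
$$X=\gamma\Bigl(\sum_{l\in K_Y}Y_l-\sum_{l\in K_A}A_l\Bigr)1_S+Z,$$
where $K_A$ and $K_Y$ are the planted columns in the two halves. Each has at least $k_0/3$ elements with probability $1-o(1)$.

Put $\rho^2=\gamma^2sk_0\in[1/2,1]$. The linear map from $(Z,A,Y)$ to $(X,A,Y)$ and its inverse have norm at most $1+\rho\le2$. Also, $\mathbb E(A\mid X)$ depends only on the coordinates in $S$. Thus Assumption 4 holds. Gaussian conditioning gives
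$$\Omega=\frac{\rho^2}{1+\rho^2}\cdot\frac{1_{K_A}1_{K_Y}^\top}{k_0},\qquad\|\Omega\|_{\rm op}\ge\frac19 .$$

A learner with vanishing risk therefore returns an outcome direction $\hat w$ with $|\hat w^\top1_{K_Y}|\ge\sqrt{|K_Y|}/2$, with probability $1-o(1)$. Since $k_0$ grows as a positive power of $n$, test (7) with $\hat w$ in place of $\hat u$ has vanishing error under both hypotheses. If the learner runs in polynomial time, this contradicts (BPC). ∎
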